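# ON THE SETS OF REWARDS FOR WHICH UNDISCOUNTED MARKOVIAN DECISION PROCESSES ARE SOLVABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Fix the transition law of a semi-Markovian decision process with finitely many states, compact action spaces and continuous data, and let the rewards vary continuously with a parameter in $[0,1]$. We show that the sets of parameters on which the gain and value equations can be solvable are exactly the $G_{\delta\sigma}$ sets. Each such set occurs with four states, rewards affine in the parameter, and a maximal-gain policy for every parameter. Hence, from four states on, solvability is not in general equivalent to the boundedness or convergence of any sequence of continuous functions of the rewards. For the nested equations of order $n$ the exact Borel class is $\Sigma^0_{n+3}$. In discrete time with $N\ge2$ states, the exact class for the existence of a Blackwell optimal policy (one that is optimal to every order) is $\Sigma^0_N$.*

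Keywords: Markovian decision processes; functional equations; Blackwell optimality; Borel hierarchy.

## 1. INTRODUCTION

The gain $g$ and relative values $v$ of an undiscounted semi-Markovian decision process with $N$ states are sought as a solution of

$$g_i=\max_{k\in K(i)}\sum_jP^k_{ij}g_j, \tag{1.1}$$

$$v_i=\max_{k\in L(g,i)}\Big[q_i^k-\sum_jH^k_{ij}g_j+\sum_jP^k_{ij}v_j\Big], \tag{1.2}$$

for every state $i$, where $L(g,i)$ is the set of maximizers in (1.1). The rewards $q$, transition probabilities $P$ and holding-time terms $H$ are subject to:

$$K(i)\text{ is a non-empty compact metric space, and the data are continuous in }k, \tag{1.3a}$$

$$H^k_{ij}\ge0,\qquad H^k_{ij}=0\text{ if }P^k_{ij}=0,\qquad \sum_jH^k_{ij}\ge T_{\min}>0. \tag{1.3b}$$

Under these assumptions Schweitzer [9, theorem 1] proved that (1.1), (1.2) are solvable if and only if maximal-gain policies exist and their bias vectors have a common upper bound.

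We ask whether a criterion of simpler form is possible. One might hope, for instance, to read solvability from the behaviour of value iteration or of the discounted values. To settle this, we hold the transition law fixed, vary the rewards with a parameter $\theta$, and determine what the set of solvable $\theta$ can be.

EXAMPLE 1: Let $F_1,F_2,\dots$ be closed subsets of $[0,1]$, and let $0\le\theta\le1$. States 1, 2, 3 are absorbing, with rewards $4\theta,-2,0$. Holding times are unity, so $H=P$. In state 0:

$$K(0)=\{(t,0)\mid 0\le t\le1\}\cup\{(t,1/l)\mid l\ge1,\ t\in F_l\},$$

$$q_0^{(t,\xi)}=2t\theta-t^2+\xi,\qquad P_0^{(t,\xi)}=\Big[1-\xi^2,\ \ \xi^2\tfrac t2,\ \ \xi^2\tfrac{t^2}2,\ \ \xi^2\big(1-\tfrac t2-\tfrac{t^2}2\big)\Big].$$

The gain in state 0 is $\theta^2-(t-\theta)^2$, so the maximal-gain actions are those with $t=\theta$. The action $(\theta,1/l)$, when available, has bias $l$ in state 0. The equations are therefore solvable exactly when $\theta$ lies in finitely many $F_l$. If $F_l$ consists of the multiples of $1/l$, they are solvable exactly for irrational $\theta$.

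Our main result, theorem 1, shows that this example produces every $G_{\delta\sigma}$ set and that no process produces any other. It also treats the higher-order equations: it lists all the ways in which solvability and existence of optimal policies, up to any finite order, can jointly depend on $\theta$. Theorem 2 deduces that no continuous boundedness or convergence test can replace Schweitzer's criterion, and that four is the least number of states for which this is so. Theorem 3 shows that for Blackwell optimality in discrete time the exact Borel rank equals the number of states.

We end this section with the relation to earlier work. Individual processes without optimal policies, or with unsolvable equations, appear in [1, 9, 10], and in the robust setting in [4]. The pairing of reward $\xi$ with exit probability $\xi^2$ in example 1 comes from [9, example 2], where it is credited to [10]. Sufficient conditions for the higher orders are given in [2, 9]. Wang and Atia [12] recently extended Schweitzer's criterion to robust processes. We know of no earlier description of the sets of solvable rewards, nor of a lower bound on the complexity of a solvability criterion.

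Several of our tools are classical. Treating a small interest rate as an element of an ordered field follows [5]. The dimension count in section 5 develops the one used for finite action spaces in [7, 8, 11]. Lemmas 3 and 4 adapt two standard devices of descriptive set theory, namely change of topology [6, sections 13 and 22] and the jump operation.

## 2. NOTATION AND PRELIMINARIES

Policies are stationary and non-randomized, and form the compact set $K=\prod_iK(i)$. For $f\in K$ we write $q(f)$, $P(f)$, etc., for its data, and $P(f)^*$ for the Cesàro limit of the powers of $P(f)$. The policy is *unichain* if $P(f)$ has one subchain (closed irreducible set), and *multichain* otherwise. $\mathbf 1$ is the vector of ones, $\langle x;y\rangle$ is the scalar product, and relations between vectors are componentwise.

**Higher orders.** As in [9, section 5], the discounted data are power series in the interest rate $\alpha$:

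$$q_i^k(\alpha)=q_i^k+\cdots,\qquad S^k_{ij}(\alpha)=P^k_{ij}-H^k_{ij}\alpha+\cdots.$$

We assume that all coefficients are continuous in $k$, and that $S^k_{ij}=0$ when $P^k_{ij}=0$. The series may be formal. If only (1.1), (1.2) are of interest, the omitted terms may be taken to be zero. *Discrete time* means $q(\alpha)=q$ and $S=e^{-\alpha}P$.

Order the field of formal Laurent series in $\alpha$ by the sign of the first non-zero coefficient. Let $x^{(n)}$ be the coefficient of $\alpha^n$ in $x$. Write $x\equiv_ny$ if $x$ and $y$ agree up to and including $\alpha^n$, and $x\le_ny$ if $x\le y$ or $x\equiv_ny$. For a vector $v$ of series with at most simple poles, put

$$\Delta_i^k(v)=q_i^k(\alpha)+\sum_jS^k_{ij}(\alpha)v_j-v_i.$$

The $n+2$ nested equations [9, (5.5)], which we call the *equations of order $n$*, then read:

$$\text{for each }i:\quad \Delta^k_i(v)\le_n0\text{ for all }k,\quad\text{and}\quad\Delta_i^k(v)\equiv_n0\text{ for some }k. \tag{2.1}$$

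For $n=0$ these are (1.1), (1.2).

We shall use the following comparison principle, valid for real $c\ge0$:

$$x\le S(f)x+c\,\alpha^{n+1}\mathbf 1\quad\text{implies}\quad x\le(2c/T_{\min})\,\alpha^n\mathbf 1. \tag{2.2}$$

To see it, consider a largest component of $x$, if positive, and note that $S(f)\ge0$ has row sums at most $1-T_{\min}\alpha/2$. In particular $I-S(f)$ has a non-negative inverse, and the value $v(f)=[I-S(f)]^{-1}q(f,\alpha)$ has at most a simple pole. Moreover, for any $v$,

$$[I-S(f)]\,(v(f)-v)=\big[\Delta_i^{f(i)}(v)\big]_i. \tag{2.3}$$

For $n\ge-1$, a policy $f$ is *$n$-optimal* if $v(h)\le_nv(f)$ for all $h\in K$. Thus $n=-1$ means maximal gain and $n=0$ means maximal bias. A policy is *Blackwell optimal* if it is $n$-optimal for all $n$. As is customary with compact action spaces, we do not ask for a single interval of interest rates that serves against all competitors $h$.

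A *finite submodel* is obtained by retaining finitely many actions in each state.

LEMMA 1: *A finite submodel has a "best" policy $h$, for which $\Delta_i^k(v(h))\le0$ for all its actions and $v(f)\le v(h)$ for all its policies.*

*Proof:* Let $h$ maximize $\sum_iv(h)_i$ in the submodel. If some $\Delta_i^k(v(h))>0$, then by (2.3) switching to $k$ in state $i$ would increase the sum. This proves the first property, and (2.3) gives the second. □

Hence, if an $n$-optimal policy exists, every policy is dominated by an $n$-optimal one. This has two consequences:

(2.4) For $n\ge0$, $f$ is $n$-optimal if and only if it is $(n-1)$-optimal and $v(f)^{(n)}\ge v(h)^{(n)}$ for all $(n-1)$-optimal $h$.

(2.5) If for some $n$ the set of $n$-optimal policies is finite and non-empty, then a Blackwell optimal policy exists.

The next lemma is the counterpart, at order $n$, of [9, theorem 1].

LEMMA 2: *For $n\ge0$, (2.1) is solvable if and only if $(n-1)$-optimal policies exist and their vectors $v(f)^{(n)}$ are uniformly bounded above. A policy attaining $\equiv_n$ in (2.1) in every state is $(n-1)$-optimal.*

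*Proof:* Let $v$ solve (2.1), with $f$ attaining $\equiv_n$. Choose $c$ larger than all $|\Delta^k_i(v)^{(n+1)}|$. Then $\Delta_i^k(v)\le c\alpha^{n+1}$ for all $k$, and $\Delta_i^{f(i)}(v)\ge-c\alpha^{n+1}$. With $c'=2c/T_{\min}$, (2.2) and (2.3) give

$$v(h)\le v+c'\alpha^n\mathbf 1\quad\text{for all }h,\qquad v(f)\ge v-c'\alpha^n\mathbf 1.$$

So $f$ is $(n-1)$-optimal, and $v(h)^{(n)}\le v^{(n)}+c'\mathbf 1$ for every $(n-1)$-optimal $h$.

Conversely, let $f$ be $(n-1)$-optimal. Let $h$ run through best policies of the finite submodels containing $f$, directed by inclusion. These are $(n-1)$-optimal, so $v(h)^{(n)}$ increases to a finite limit $w$. Take $v\equiv_{n-1}v(f)$ with $v^{(n)}=w$.

Then $\Delta^k_i(v(h))\equiv_{n-1}\Delta^k_i(v)$, and the coefficients of $\alpha^n$ converge uniformly in $k$. Lemma 1 therefore gives $\Delta_i^k(v)\le_n0$ for all $k$. The actions $h(i)$ lie in the compact set $\{k\mid\Delta^k_i(v)\equiv_{n-1}0\}$, and along them $\Delta_i^k(v)^{(n)}$ tends to zero. So it vanishes somewhere on that set. □

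**Families.** A *family* consists of fixed action spaces, a fixed law $S$, and rewards whose coefficients are jointly continuous in $k$ and in a parameter $\theta$ from a metric space $\Theta$. An *affine family* is a discrete-time family with $\Theta=[0,1]$ and rewards affine in $\theta$. Define

$$A_n=\{\theta\mid\text{an }n\text{-optimal policy exists}\},\qquad B_n=\{\theta\mid\text{(2.1) is solvable}\},$$

and let $A_\infty$ be the set where a Blackwell optimal policy exists. By lemma 2,

$$A_{-1}\supseteq B_0\supseteq A_0\supseteq B_1\supseteq A_1\supseteq\cdots\supseteq A_\infty. \tag{2.6}$$

Let $K_m$ be the set of policies whose positive transition probabilities are all at least $1/m$. These sets are compact and increase to $K$. On $K_m$ the pattern of zeros of $P(f)$ is locally constant. By [9, theorem 2 and the lemma of section 5], $P(f)^*$ and the coefficients of $[I-S(f)]^{-1}$ are continuous on $K_m$. Hence **each $v(f)^{(n)}$ is jointly continuous on $K_m\times\Theta$.**

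**Borel classes.** $\Sigma^0_1$ is the class of open sets, and $\Sigma^0_{r+1}$ consists of the countable unions of complements of $\Sigma^0_r$ sets. Thus $\Sigma^0_2=F_\sigma$ and $\Sigma^0_3=G_{\delta\sigma}$. For every $r$, $[0,1]$ has a $\Sigma^0_r$ subset whose complement is not $\Sigma^0_r$ [6, theorem 22.4]. We often use the fact that projection along a compact factor preserves closed sets.

LEMMA 3: *Let $\tau$ be a metrizable topology on $\Theta$. Let countably many $\tau$-closed sets $R\subseteq X\times\Theta$ be given, each with its own compact metric space $X$. Then there is a finer metrizable topology $\tau'$ on $\Theta$ such that:*

*(a) for finite $r$, every $\Sigma_r^0$ set of $\tau'$ is a $\Sigma^0_{r+1}$ set of $\tau$;*

*(b) for each given $R$, each metric space $Z$ and each $\tau$-closed $C\subseteq X\times Z\times\Theta$, the following set is $\tau'$-closed:*

$$\{(z,\theta)\mid(x,z,\theta)\in C\text{ for all }x\text{ with }(x,\theta)\in R\}.$$

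*Proof:* Write $R(\theta)$ for the section of $R$. In each $X$ take countably many closed balls $D$ such that every open set is a union of some of them. The sets $\{\theta\mid R(\theta)\cap D\ne\emptyset\}$ are $\tau$-closed. Obtain $\tau'$ by declaring them open as well. It is metrizable, since their indicators embed $(\Theta,\tau')$ in $(\Theta,\tau)\times\{0,1\}^{\mathbb N}$.

A $\tau'$-open set is a countable union of intersections of a $\tau$-open set with a $\tau$-closed set. This gives (a) for $r=1$, and induction gives the rest.

For (b), suppose $x\in R(\theta)$ and $(x,z,\theta)\notin C$. Choose an open box $G_1\times G_2\times G_3$ around this point that misses $C$. Then $G_2\times\{\theta'\in G_3\mid R(\theta')\cap G_1\neq\emptyset\}$ is a $\tau'$-neighbourhood of $(z,\theta)$ that misses the set in (b). □

We also need an elementary fact:

(2.7) An $F_\sigma$ set in a metric space is a countable union of closed sets, with no point in more than two of them.

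Indeed, write it as an increasing union of non-empty closed sets $D_l$. Use $D_1$ together with the sets $\{x\in D_l\mid2^a\le\operatorname{dist}(x,D_{l-1})\le2^{a+1}\}$, for $l\ge2$ and integer $a$.

LEMMA 4: *Let $n\ge0$ and let $E\subseteq[0,1]$ be $\Sigma^0_{n+3}$. There is a compact set $X$ of points*

$$(t,y,\xi)\in[0,1]\times[0,1]^n\times\{0,1,\tfrac12,\tfrac13,\dots\}$$

*with the following property. For each $\theta\in[0,1]$, let $X(\theta)$ consist of those points of $X$ with $t=\theta$ whose $y$ is lexicographically largest. Then $X(\theta)$ is non-empty, and it is finite if and only if $\theta\in E$.*

*Proof:* We first show how to lower the class of a set by one. Let $Y$ be compact metric, and let $G\subseteq Y$ be $\Sigma^0_{r+1}$. Then $G$ is built from countably many initial sets by $r$ alternating rounds of countable unions and intersections. The initial sets are closed if the first round takes unions, and open if it takes intersections. Let $C_1,C_2,\dots$ be these closed sets, or the complements of these open sets.

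On the compact space

$$Y'=\{(z,e)\in Y\times\{0,1\}^{\mathbb N}\mid z\in C_l\text{ whenever }e_l=1\}$$

consider the continuous function $\sum_{l\ge1}2^{-l}e_l$. Over each $z$ it has a unique maximizer, at which $e_l=1$ exactly when $z\in C_l$. Rebuild $G$ with the open-and-closed set $\{e_l=1\}$ in place of $C_l$. The first round now produces open sets (from unions) or closed sets (from intersections), so the result $G'\subseteq Y'$ is $\Sigma^0_r$. Moreover $z\in G$ if and only if the maximizer over $z$ lies in $G'$.

Apply this $n$ times, starting from $E\subseteq[0,1]$. We obtain a compact space $Y$, a continuous surjection $t:Y\to[0,1]$, a continuous map $y=(y_0,\dots,y_{n-1}):Y\to[0,1]^n$, and a $\Sigma^0_3$ set $G\subseteq Y$. On each fibre $t^{-1}(\theta)$ the map $y$ has a unique lexicographic maximizer $z(\theta)$, and $\theta\in E$ if and only if $z(\theta)\in G$.

Now $Y\setminus G$ is the intersection of a decreasing sequence of $F_\sigma$ sets. Decompose each of them by (2.7), and list all the pieces as $F_1,F_2,\dots$. A point lies in $G$ if and only if it lies in finitely many $F_l$. So we may take

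$$X=\{(t(z),y(z),0)\mid z\in Y\}\cup\{(t(z),y(z),1/l)\mid l\ge1,\ z\in F_l\}.\qquad□$$

## 3. MAIN RESULT

THEOREM 1: 1. *In every family, $A_n$ $(n\ge-1)$ and $B_n$ $(n\ge0)$ are $\Sigma^0_{n+3}$ sets.*

2. *Let $n\ge0$ and let $E\subseteq[0,1]$ be $\Sigma^0_{n+3}$. Each of the following holds in some affine family with $n+4$ states:*

$$A_{n-1}=[0,1],\qquad B_n=A_\infty=E, \tag{3.1}$$

$$B_n=[0,1],\qquad A_n=A_\infty=E. \tag{3.2}$$

3. *Let $[0,1]\supseteq A'_{-1}\supseteq B'_0\supseteq A'_0\supseteq\dots\supseteq B'_r\supseteq A'_r$ be a finite chain whose sets of index $n$ are $\Sigma^0_{n+3}$. Then some affine family has $A_n=A'_n$ and $B_n=B'_n$ for all $n\le r$.*

*Proof of 1:* Let $\tau_0$ be the topology of $\Theta$. We construct successive refinements $\tau_1,\tau_2,\dots$, each by one use of lemma 3, such that for all $m$ and all $n\ge-1$:

$$\{(f,\theta)\in K_m\times\Theta\mid f\text{ is }n\text{-optimal}\}\text{ is }\tau_{n+1}\text{-closed}. \tag{3.3}$$

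For $n=-1$ this set is defined by the inequalities $v(f)^{(-1)}\ge v(h)^{(-1)}$, one for each fixed $h\in K$. It is therefore closed.

Given (3.3) for $n-1$, apply lemma 3 to those sets, for all $m$, to obtain $\tau_{n+1}$. For each $m'$, lemma 3(b) shows that the condition

"$v(f)^{(n)}\ge v(h)^{(n)}$ for all $(n-1)$-optimal $h\in K_{m'}$"

is $\tau_{n+1}$-closed in $K_m\times\Theta$. Intersecting over $m'$ and using (2.4) gives (3.3) for $n$.

By projection, $A_n$ is $F_\sigma$ for $\tau_{n+1}$. Likewise, for each integer $c$, the condition "$v(h)^{(n)}\le c\mathbf 1$ for all $(n-1)$-optimal $h$" is $\tau_{n+1}$-closed. So $B_n$ is $F_\sigma$ for $\tau_{n+1}$, by lemma 2. Now apply lemma 3(a) $n+1$ times.

*Proof of 2:* Put

$$\beta=e^{-\alpha},\qquad u=1-\beta,\qquad \ell(t,\theta)=2t\theta-t^2=\theta^2-(t-\theta)^2.$$

Since $u=\alpha+O(\alpha^2)$, series may be compared through their expansions in $u$. The states are $0,1,\dots,n$ and three absorbing states with rewards $4\theta,-2,0$.

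In state $j$, $1\le j\le n$, an action $s\in[0,1]$ leads surely to $j-1$. It earns $\ell(s,\theta)$, plus one extra unit if $j=1$. Changing $s$ to $\theta$ lowers no value and raises the value in state $j$ by at least $(s-\theta)^2$. So if $n\ge1$, every $(n-1)$-optimal policy has $s=\theta$, and we need only consider such policies.

An action in state 0 will specify a number $t\in[0,1]$, a real number $b$, and a polynomial $p=\sum_{j=0}^np_j\beta^j$ with $p_j\ge0$ and $\varepsilon=1-\sum_jp_j\ge0$. It earns $\ell(t,\theta)+b+p_0$ and leads to state $j$ with probability $p_j$. It leads to the absorbing states with probabilities

$$\varepsilon t/2,\qquad\varepsilon t^2/2,\qquad\varepsilon(1-t/2-t^2/2),$$

so the mean reward rate after an exit is $\ell(t,\theta)$.

Put $x_j=v(f)_j-\theta^2/u$. Then $x_j=\beta^{j-1}+\beta^jx_0$ for $1\le j\le n$, so policies are ranked by $x_0$ alone. The equation for state 0 gives

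$$x_0=\frac{b+p-(t-\theta)^2(1+\varepsilon\beta/u)}{1-\beta p}. \tag{3.4}$$

The denominator is $\varepsilon+O(u)$. When $\varepsilon=0$ it is $(1+\sum_jjp_j)u+O(u^2)$.

We next choose $b$ and $p$ so as to prescribe the first coefficients of (3.4). Let

$$\bar p=\frac{1+\beta+\dots+\beta^n}{n+1},\qquad\bar W=\frac{\bar p-1}{1-\beta\bar p}.$$

Then $\bar W$ is a power series in $u$, and $(1+\beta\bar W)\bar p=\bar W+1$. Also $1+\beta\bar W=u/(1-\beta\bar p)$ has a positive constant term.

For $\delta>0$ and $y\in[0,1]^n$ put $W=\bar W+\delta\sum_{r=0}^{n-1}y_ru^r$. For $\varepsilon,\eta\in[0,\delta]$ define $b$ and $p$ by

$$\sum_jp_j=1-\varepsilon,\qquad(1+\beta W)\,p\equiv_nW-b+\eta u^n. \tag{3.5}$$

The constant terms determine $b$. Division by $1+\beta W$ then determines $p$ as a polynomial of degree at most $n$ in $u$, hence in $\beta$. The solution is continuous in $(\delta y,\varepsilon,\eta)$, and equals $(-1,\bar p)$ at the origin. Fix $\delta$ so small that all the $p_j$ are always positive.

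By (3.5), $b+p\equiv_nW(1-\beta p)+\eta u^n$. Hence

$$\frac{b+p}{1-\beta p}\equiv_n\begin{cases}W+(\eta/\varepsilon)\,u^n,&\varepsilon>0,\\ W+\kappa(y)\,u^n,&\varepsilon=\eta=0,\end{cases} \tag{3.6}$$

for some continuous function $\kappa$. Let $M\ge0$ be an upper bound for $\kappa$ on $[0,1]^n$.

Take $K(0)=X$ from lemma 4. For the action $(t,y,\xi)$, use (3.5) with

$$\varepsilon=\frac{\delta\xi^2}{M+1},\qquad\eta=\varepsilon\,c(\xi),\qquad c(\xi)=\begin{cases}1/\xi&\text{for (3.1)},\\M+1-\xi&\text{for (3.2)},\end{cases}$$

and with $\eta=0$ when $\xi=0$. All data are continuous on $X$.

By (3.4) and (3.6), $x_0$ has a pole with negative coefficient if $t\ne\theta$, while $x_0\equiv_{n-1}W$ if $t=\theta$. So the $(n-1)$-optimal actions are exactly those in $X(\theta)$, and $A_{n-1}=[0,1]$.

If $\theta\in E$, these actions are finite in number, and $\theta\in A_\infty$ by (2.5).

If $\theta\notin E$, they share one $W$ and include arbitrarily small $\xi>0$. Up to a common additive constant, their coefficients $x_0^{(n)}$ are $c(\xi)$ for $\xi>0$, and at most $M$ for $\xi=0$. With $c(\xi)=1/\xi$ these numbers are unbounded, so $\theta\notin B_n$ by lemma 2. With $c(\xi)=M+1-\xi$ they are bounded but have no maximum, so $\theta\in B_n\setminus A_n$. In view of (2.6), this proves (3.1) and (3.2).

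*Proof of 3:* We first obtain $A_{-1}=A_\infty=E$ for a given $F_\sigma$ set $E$. Write $E=\bigcup_{l\ge1}F_l$ as in (2.7). State 0 has the compact set of actions

$$\{(t,0)\},\qquad\{(t,\tfrac1{2l+1})\mid l\ge1\},\qquad\{(t,\tfrac1{2l})\mid l\ge1,\ t\in F_l\}, \tag{3.7}$$

with $t$ ranging over $[0,1]$ in the first two groups. For an action $(t,\xi)$ put $\chi=\xi$ in the second group and $\chi=0$ otherwise. This is a continuous function of the action.

The action earns $-2$ and leaves state 0 with probability $\xi$. On leaving, it enters the absorbing state of reward $-2$ with probability $\chi$, and otherwise follows the exit distribution used above. Its gain is $-2$ if $\xi=0$, and $(1-\chi)\ell(t,\theta)-2\chi$ if $\xi>0$. The supremum is $\theta^2$. It is attained only by the actions $(\theta,1/(2l))$ with $\theta\in F_l$, of which there are at most two. By (2.5), $A_{-1}=A_\infty=E$.

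Now place side by side this process for $A'_{-1}$, a process (3.1) for each $B'_n$, and a process (3.2) for each $A'_n$. Each set in (2.6) for the combined process is the intersection of the corresponding sets for the parts. Since the given chain decreases, these intersections are the required sets. □

REMARKS ON THEOREM 1: 1. Convexity does not help. In any of our examples, identify an action with its finite vector of data, and replace each $K(i)$ by its convex hull. Since $\Delta_i^k(v)$ is affine in the data, (2.1) has the same solutions. By lemma 1 and (2.3), every new policy is dominated by an old one. So the sets (2.6) are unchanged.

2. Smoothness does not help in part 2. Let $K(0)$ be the whole cube $[0,1]^{n+2}$, and let $\varphi:K(0)\to[0,1]$ be a $C^\infty$ function vanishing exactly on $X$. Subtract $\varphi$ from the reward, and divert a fraction $\varphi$ of the exits to the state of reward $-2$. All data are now $C^\infty$, and no action outside $X$ has maximal gain. By contrast, an affine family with semi-algebraic data has sets $A_n$, $B_n$ that are finite unions of points and intervals, by the Tarski–Seidenberg theorem.

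## 4. OTHER TESTS FOR EXISTENCE

Fix the action spaces and the transition law, and let $\Theta$ be the Banach space of all continuous rewards $q$. Consider tests of the following forms:

$$\sup_m\|\Phi_m(q)\|<\infty, \tag{4.1}$$

$$\Phi_m(q)\text{ converges as }m\to\infty, \tag{4.2}$$

$$\text{some }x\in\mathbb R^d\text{ satisfies }\Psi_a(q,x)\le0\text{ for all }a. \tag{4.3}$$

Here the $\Phi_m:\Theta\to\mathbb R^d$ and $\Psi_a:\Theta\times\mathbb R^d\to\mathbb R$ are continuous, and $a$ runs through any index set. The functions may depend on the transition law in any way.

THEOREM 2: 1. *If $N\le3$ and (1.3) holds, the set of rewards for which (1.1), (1.2) are solvable is $F_\sigma$, and is described by a test (4.1).*

2. *For each $N\ge4$ there is a discrete-time transition law for which this set is not $F_{\sigma\delta}$. For this law, solvability is equivalent to no test (4.1), (4.2) or (4.3).*

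*Proof:* For part 1 we may add isolated states and take $N=3$. For each $i$, the vectors $(P^k_{ij})_{j\ne i}$ generate a closed convex cone in the non-negative quadrant of the plane. This cone has two generators, possibly equal or zero.

The inequalities $\sum_jP^k_{ij}g_j\le g_i$, $k\in K(i)$, say that both generators have non-positive scalar product with $(g_j-g_i)_{j\ne i}$. The set of $k$ giving equality then depends only on which of the two products vanish. So the solutions $g$ of (1.1) fall into finitely many $\sigma$-compact cells, on each of which all the sets $L(g,i)$ are constant.

For $g$ in a given cell, (1.2) is a closed condition on $(q,g,v)$. Projection along the $\sigma$-compact range of $(g,v)$ shows that the solvable set is an increasing union of closed sets $F_l$, which we may take to contain $q=0$. Then (4.1) describes it, with

$$\Phi_m(q)=\sum_{l\le m}\min\{1,\ m\operatorname{dist}(q,F_l)\}.$$

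For part 2, take (3.1) with $n=0$ and a $G_{\delta\sigma}$ set $E$ that is not $F_{\sigma\delta}$, and add $N-4$ isolated states. Then $E$ is a continuous preimage of the solvable set, so that set is not $F_{\sigma\delta}$. But (4.1) and (4.3) define $F_\sigma$ sets, and (4.2) defines an $F_{\sigma\delta}$ set by the Cauchy criterion. □

REMARKS ON THEOREM 2: 1. The maximal gain, the value iterates and the discounted values at a fixed positive interest rate are all continuous in $q$. Part 2 therefore excludes every test (4.1) or (4.2) built continuously from them.

2. The obstruction comes from state-dependent gain. In discrete time, a solution with constant $g$ exists if and only if the value iterates have bounded span [3]. This is a test (4.1).

3. In [12] solvability is shown to be equivalent to boundedness of the iterates of the operator in (1.2). That operator involves $L(g,i)$, and so depends discontinuously on the rewards. By part 2, no reformulation of this test can remove the discontinuity.

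## 5. BLACKWELL OPTIMALITY

In discrete time an $N$-optimal policy is Blackwell optimal, as one sees by applying [8, 11] to finite submodels. Theorem 1 thus places $A_\infty$ in $\Sigma^0_{N+3}$, and realizes every $\Sigma^0_{N-1}$ set when $N\ge4$. This section closes the gap.

THEOREM 3: *Let $N\ge2$. In every discrete-time family with $N$ states, $A_\infty$ is $\Sigma^0_N$. Conversely, every $\Sigma^0_N$ subset of $[0,1]$ is the set $A_\infty$ of an affine family with $N$ states.*

We first record some properties of the discrete-time case. Put $\rho=e^\alpha-1$ and $V(f)=\beta v(f)$, and let $V^r(f)$ be the coefficient of $\rho^r$ in $V(f)$. By [8],

$$P(f)^*V^r(f)=0,\qquad V^{r+1}(f)=-D(f)V^r(f),\qquad r\ge0, \tag{5.1}$$

where $D=(I-P+P^*)^{-1}-P^*$. If $f$ has $\nu$ subchains, the vectors $V^0(f),V^1(f),\dots$ therefore lie in a space of dimension $N-\nu$. Once one of them is in the span of its predecessors, so are all later ones.

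Write $\psi_j^k(f)=\Delta^k_j(v(f))$, and let $P_j^k$ be the row $(P^k_{jl})_l$. Then

$$\psi_j^k(f)=q_j^k-q_j^{f(j)}+\langle P_j^k-P_j^{f(j)};V(f)\rangle, \tag{5.2}$$

$$\big[\psi_j^{h(j)}(f)\big]_j=[(1+\rho)I-P(h)]\,(V(h)-V(f)). \tag{5.3}$$

For $n\ge-1$ we make three definitions:

- $f$ is *$n$-stable* if $\psi_j^k(f)\le_n0$ for all $j,k$.
- $L_n(f)$ is the set of policies $h$ with $\psi_j^{h(j)}(f)\equiv_n0$ for all $j$.
- $f\sim_nh$ if $V(h)-V(f)\equiv_nc\rho^n\mathbf 1$ for some real $c$.

By (5.2), $f\sim_nh$ implies $\psi^k_j(f)\equiv_n\psi^k_j(h)$ for all $j,k$.

LEMMA 5: *(a) An $n$-optimal policy is $n$-stable. For $n\ge0$, an $n$-stable policy is $(n-1)$-optimal.*

*(b) If $h\in L_n(f)$, then $V(h)-V(f)\equiv_nx\rho^n$ for a real vector $x=P(h)x$. If $n\ge0$, then $x=-P(h)^*V^n(f)$.*

*(c) A unichain policy $h$ lies in $L_n(f)$ if and only if $h\sim_nf$.*

*(d) Two $n$-stable unichain policies $f,h$ with a common recurrent state satisfy $f\sim_nh$.*

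*Proof:* (a) Let $f$ be $n$-optimal, and let $h$ be best in a finite submodel containing $f$ and an action $k$. Then $v(h)\equiv_nv(f)$, so $\psi_j^k(f)\equiv_n\psi^k_j(h)\le0$. The second assertion follows from lemma 2.

(b) By (2.2) and (2.3), $V(h)-V(f)$ has no terms below $\rho^n$. Then (5.3) gives $x=P(h)x$, so $x=P(h)^*x$. For $n\ge0$, apply (5.1) to $h$.

(c) If $h\in L_n(f)$ is unichain, the vector $x$ in (b) is constant. Conversely, $h\sim_nf$ gives $\psi_j^{h(j)}(f)\equiv_n\psi_j^{h(j)}(h)=0$.

(d) We have $V(h)-V(f)\equiv_nx\rho^n$ for some real $x$, by (a) if $n\ge0$ and trivially if $n=-1$. Stability of $f$ and (5.3) give $x\le P(h)x$. The states where $x$ is largest thus form a closed set for $P(h)$, which must contain the common recurrent state. By symmetry, $x$ is also smallest at that state. □

The next lemma replaces the infinitely many conditions of Blackwell optimality by conditions of order at most $N-2$.

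LEMMA 6: *In discrete time with $N\ge2$, a Blackwell optimal policy exists if and only if some policy $f$ satisfies (5.4) or (5.5):*

(5.4) *$f$ is $(N-3)$-optimal, and $L_{N-3}(f)$ contains no unichain policy.*

(5.5) *$f$ is $(N-2)$-stable, and $L_{N-3}(f)$ contains a unichain policy. Moreover, either all policies in $L_{N-2}(f)$ are unichain, or some multichain $h'\in L_{N-2}(f)$ has $P(h')^*V^{N-2}(f)\ge0$.*

*Proof:* A Blackwell optimal $f$ satisfies one of the two conditions, by lemma 5(a), (b).

Conversely, put $s=N-3$ under (5.4) and $s=N-2$ under (5.5). Then $f$ is $s$-stable.

Suppose first that $s=-1$, so that $N=2$ and (5.4) holds. Every maximal-gain policy lies in $L_{-1}(f)$ by (5.3), and so has $P=I$. All maximal-gain policies then have the same value, and $f$ is Blackwell optimal.

Now let $s\ge0$. In each state $j$, choose two actions which maximize and minimize $\langle P_j^k;V^0(f)\rangle$ over the compact set $\{k\mid\psi^k_j(f)\equiv_s0\}$. Let $h$ be best in the finite submodel formed by these actions and $f$. Then $h\in L_s(f)$ and $V(h)\ge V(f)$. We show that $h$ is Blackwell optimal.

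First we prove that $h\sim_sf$. Under (5.4) this follows from the $s$-optimality of $f$. If $h$ is unichain, it follows from lemma 5(c). In the remaining case $s=N-2$, and (5.5) supplies a multichain $h'$. Since $V(h)\ge V(f)$, lemma 5(b) gives $P(h)^*V^s(f)\le0$, and it suffices to prove the reverse inequality.

By lemma 5(b) and (5.1), every equilibrium distribution of $h$ or $h'$ is orthogonal to the $N-2$ vectors $V^0(f),\dots,V^{s-1}(f)$. There are two cases:

- If these vectors are dependent, then $V^s(f)$ is in their span. So $P(h)^*V^s(f)=0$.
- If they are independent, their orthogonal complement is a plane. This plane contains two equilibrium distributions of $h'$ with disjoint supports, and any probability vector in it is a convex combination of those two. So $P(h')^*V^s(f)\ge0$ implies $P(h)^*V^s(f)\ge0$.

Thus $h\sim_sf$. In particular, $\psi_j^k(h)<0$ unless $\psi^k_j(f)\equiv_s0$, and $V^0(h)-V^0(f)$ is a multiple of $\mathbf 1$.

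Under either condition $h$ has at least $N-1-s$ subchains. By (5.1), each $V^r(h)$ with $r>s$ is therefore a combination of $V^0(h),\dots,V^s(h)$. Let $\lambda_r$ be the coefficient of $V^0(h)$ in such a combination.

Take any $k$ with $\psi^k_j(f)\equiv_s0$. Then $\psi^k_j(h)\equiv_s0$, so by (5.2) the row $P_j^k-P_j^{h(j)}$ is orthogonal to $V^1(h),\dots,V^s(h)$. Hence

$$\psi^k_j(h)=\langle P_j^k-P_j^{h(j)};V^0(f)\rangle\sum_{r>s}\lambda_r\rho^r.$$

This is a convex combination of its values at the two actions chosen in state $j$, and those values are non-positive by lemma 1. So $\psi^k_j(h)\le0$ for all $j,k$, and $h$ is Blackwell optimal by (2.3). □

*Proof of theorem 3, upper bound:* Let $U_n^i(\theta)$ be the set of $n$-stable unichain policies for which state $i$ is recurrent. We repeat the construction of $\tau_1,\tau_2,\dots$ from theorem 1, giving lemma 3 countably many further sets at each step. In addition to (3.3), we arrange that for all $n\ge-1$, $i$ and $m$:

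(5.6) The condition "$h\in U^i_n(\theta)$, $f\sim_nh$, and $f$ is $(n+1)$-stable" is $\tau_{n+1}$-closed in $K_m\times K_m\times\Theta$.

(5.7) The condition "$U_n^i(\theta)=\emptyset$" is $\tau_{n+1}$-closed in $\Theta$.

Note that being unichain with $i$ recurrent is an open-and-closed condition on $K_m$.

For $n=-1$, every unichain policy is stable, so $U^i_{-1}$ does not depend on $\theta$. If $h$ is unichain and $f\sim_{-1}h$, then $f$ has constant gain, and no $\psi_j^k(f)$ has a pole. Its 0-stability is then a system of continuous weak inequalities. This proves (5.6) and (5.7) for $n=-1$.

Let $n\ge0$. The case $f=h$ of (5.6) for $n-1$ shows that "$h\in U^i_n(\theta)$" is $\tau_n$-closed in $K_m\times\Theta$. By projection, so is

$$R=\{((j,k),\theta)\mid\psi_j^k(h)\equiv_n0\text{ for some }h\in U_n^i(\theta)\cap K_m\}.$$

Include these sets, for all $i$ and $m$, when forming $\tau_{n+1}$.

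Suppose that $h\in U_n^i(\theta)\cap K_m$ and $f\sim_nh$. Then $f$ is $n$-stable. By lemma 5(d), $R(\theta)$ is exactly the set of pairs with $\psi^k_j(f)\equiv_n0$. So $f$ is $(n+1)$-stable if and only if $\psi_j^k(f)^{(n+1)}\le0$ for all $(j,k)\in R(\theta)$. Lemma 3(b) now gives (5.6).

Also, $R(\theta)$ is empty if and only if $U^i_n(\theta)\cap K_m$ is empty. Lemma 3(b) with $C=\emptyset$, followed by intersection over $m$, gives (5.7).

Now put $n=N-3$, and give $\Theta$ the topology $\tau_{N-2}$. We check that (5.4) and (5.5) are $F_\sigma$ conditions on $(f,\theta)$. Such conditions are preserved by finite conjunction, countable disjunction and existential quantification over $K$. A condition is $F_\sigma$ if, for every $m$, its restriction to policies in $K_m$ is closed or relatively open.

By lemma 5(a), (c), (d), condition (5.4) says that $f$ is $n$-optimal and that, for each of the $N$ states $i$,

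$$U^i_n(\theta)=\emptyset,\quad\text{or some }h\in U_n^i(\theta)\text{ has }h\not\sim_nf.$$

This is $F_\sigma$ by (3.3), (5.7) and the closedness of "$h\in U_n^i(\theta)$" on each $K_m\times\Theta$.

By lemma 5(c), the first sentence of (5.5) says that the condition in (5.6) holds for some $i$ and $h$. So it is $F_\sigma$.

For the second sentence, note that a policy is unichain exactly when some state is accessible from all states. The multichain policies therefore form a compact subset of $K$. So "$L_{N-2}(f)$ contains a multichain policy" is closed in $K_m\times\Theta$, and its negation is relatively open. The requirement on $h'$ is closed in $K_m\times K_m\times\Theta$. Hence (5.5) is $F_\sigma$.

By lemma 6, $A_\infty$ is $F_\sigma$ for $\tau_{N-2}$. Applying lemma 3(a) $N-2$ times shows that it is $\Sigma^0_N$.

*Proof of theorem 3, converse:* We modify the constructions of section 3. Replace the three absorbing states by a single one, with actions $s\in[0,1]$ and reward $\ell(s,\theta)$, and send all exits there. Maximal gain requires $s=\theta$ in that state.

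Let $N\ge3$, put $n=N-2$, and let $E$ be $\Sigma^0_N$. Apply lemma 4 with $n-1$ in place of $n$. Call the resulting coordinates $y_1,\dots,y_{n-1}$, and set $y_0=0$. Define the states $0,\dots,n$ and their data as for (3.1). There are $N$ states in all, and (3.4) becomes

$$x_0=\frac{b+p-(t-\theta)^2}{1-\beta p}.$$

Since $y_0=0$ and $n\ge1$, the constant term of (3.6) is the same for all actions. Choosing $t\neq\theta$ lowers the constant term of $x_0$ if $\varepsilon>0$, and creates a pole with negative coefficient if $\varepsilon=0$. So the 0-optimal actions are those with $t=\theta$, and the $(n-1)$-optimal actions are again those in $X(\theta)$. The argument for (3.1) now gives $B_n=A_\infty=E$.

For $N=2$, let $E$ be $F_\sigma$ and use the actions (3.7). Give $(t,\xi)$ the exit probability $\xi$ and the reward $\ell(t,\theta)+\xi(1-\chi)$. If $\xi=0$, then $x_0\le0$. If $\xi>0$, then $x_0$ has no pole, and its constant term is $1-\chi-(t-\theta)^2/\xi$. The supremum of these terms is 1, and it is attained only by the actions $(\theta,1/(2l))$ with $\theta\in F_l$. By (2.5), $A_0=A_\infty=E$. □

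## 6. SUMMARY

For a fixed transition law and rewards varying continuously with a parameter in $[0,1]$, solvability and existence of optimal policies up to any finite order obey only two restrictions. The sets form the chain (2.6), and those of order $n$ are $\Sigma^0_{n+3}$. Every chain allowed by these restrictions occurs in discrete time, with rewards affine in the parameter.

At order zero, this shows that the logical form of Schweitzer's criterion is the best possible. With four or more states it cannot in general be replaced by boundedness or convergence of continuous functions of the rewards, or by feasibility of continuous weak inequalities in finitely many unknowns. With at most three states a boundedness test exists.

In discrete time the complexity is limited by the number of states. For $N\ge2$, the parameter sets on which an $N$-state process has a Blackwell optimal policy are precisely the $\Sigma^0_N$ sets.
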